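# The Price of User-Independent Exploration Bonuses in Contextual Bandits with Ridge-Estimated Item Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent exploration networks (REN) explore poorly learned items by adding to each item's score an uncertainty bonus shared by all users. We ask how good such a bonus can be made. We consider $K$ items whose $d$-dimensional embeddings are learned by ridge regression, i.i.d. users with known embeddings, and linear rewards with Gaussian noise. For every $\eta\in(0,1)$, large $K$, $d\ge(\ln K)^{O(1/\eta)}$ and $T\ge(Kd)^{20}$, we construct an instance on which every user-independent bonus has regret at least $K^{1-\eta}\sqrt{dT/\ln T}$. This holds even if the bonus is computed from the true embeddings. A random bonus that ignores the data attains $O(K\sqrt{dT\ln T})$, while user-dependent bonuses attain $\tilde O(d\sqrt{KT})$. If the bonus may vary across $S\le K^{1-\eta}$ user segments, the lower bound is divided by $\sqrt S$, and we match it up to $K^\eta\sqrt d$ and logarithmic factors.

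## 1 Introduction

A recommender that learns item embeddings from feedback must sometimes show items that it currently rates poorly. REN (Wang et al. 2022) does this by adding $\lambda_u\|\boldsymbol\sigma_k\|_\infty$ to the score of item $k$, where $\boldsymbol\sigma_k$ measures the uncertainty of its embedding. Uncertainty, however, has a direction. A film may have been shown to thousands of comedy fans and to almost no documentary fans. One number per film cannot say which audience should see it next.

Does this loss of information matter? The regret analysis of Wang et al. leaves the question open, because it assumes that every item's uncertainty is at most $1/\sqrt t$ at time $t$. Their implementation estimates uncertainty from impression counts. They note that counts may leave some directions unexplored, and they suggest learning $\boldsymbol\sigma_k$ from data.

We show that in high enough dimension, no way of computing the number gives the optimal regret rate. The obstacle is that bonuses interfere with each other. A bonus that brings one item to the user who should test it also draws away users who should be testing other items. Our contributions are:

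1. We prove a regret lower bound of $K^{1-\eta}\sqrt{dT/\ln T}$ for all user-independent bonuses added to ridge estimates, when $K$ is large, $d\ge(\ln K)^{O(1/\eta)}$ and $T\ge(Kd)^{20}$. This exceeds the unrestricted rate $\tilde O(\sqrt{KdT})$ by almost $\sqrt K$.
2. We nearly match it with a bonus that uses no uncertainty estimate. In this range, even the best scalar estimate improves worst-case regret by at most $K^\eta$ and logarithmic factors.
3. We extend both bounds to $S\le K^{1-\eta}$ user segments. For $d$ a large enough power of $\ln K$, the best regret is $K\sqrt{T/S}$, up to $K^\eta$ and logarithmic factors.

## 2 Related Work

**Contextual Bandits.** LinUCB (Li et al. 2010) uses a bonus that depends on both item and user. In our setting its standard analysis gives $\tilde O(d\sqrt{KT})$ (Abbasi-Yadkori, Pál, and Szepesvári 2011). SupLinUCB, applied in dimension $Kd$, gives $\tilde O(\sqrt{KdT})$ (Auer 2002; Chu et al. 2011). Polynomial losses are known to arise from misspecification (Lattimore, Szepesvári, and Weisz 2020) and from adaptively chosen contexts (Jin 2026). Our instances are well specified and i.i.d. Our upper bound adapts inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020), whose rate here is also $\tilde O(K\sqrt{dT})$. What we add is an implementation by bonuses fixed before the user arrives, and the extension to segments.

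**Incentivized Exploration.** A shared bonus can be read as a payment offered to myopic agents (Frazier et al. 2014). The closest model we know is that of Chen, Frazier, and Kempe (2018), who post one payment per arm to users with different linear preferences. There, a pull reveals a noisy copy of the arm's whole attribute vector, so any user can explore for any other. Here it reveals one inner product. Under diversity assumptions on users, bonuses can be unnecessary (Bastani, Bayati, and Khosravi 2021). We make no such assumption.

**Ramsey Graphs.** Our instance uses the set systems of Frankl and Wilson (1981). The idea of representing their intersection graphs over two different fields is theirs, and was developed by Alon (1998). Lemma 3 is this known construction with parameters suited to our problem. Lemma 5 uses the two-cycle case of cyclic monotonicity (Rochet 1987). We know of no earlier use of these graphs to bound the regret of exploration bonuses.

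## 3 Shared Exploration Bonuses

### 3.1 Notation and Model

**Notation.** Item $k\in[K]$ has an unknown embedding $\mathbf x_k\in\mathbb R^d$. In round $t$, a user with known embedding $\boldsymbol\theta_t$ receives item $k_t$ and returns reward $r_t$. The ridge estimates are

$$
\mathbf A_{t,k}=\mathbf I+\sum_{s<t:\,k_s=k}\boldsymbol\theta_s\boldsymbol\theta_s^\top,\qquad
\boldsymbol\mu_{t,k}=\mathbf A_{t,k}^{-1}\sum_{s<t:\,k_s=k}r_s\boldsymbol\theta_s .
$$

Thus $\mathcal N(\boldsymbol\mu_{t,k},\mathbf A_{t,k}^{-1})$ is the posterior of $\mathbf x_k$ under a standard Gaussian prior.

**Bonus Rules.** Before the user arrives, an *$S$-segment rule* chooses a map $z_t:\mathbb R^d\to[S]$ and a table $b_t\in\mathbb R^{S\times K}$. It may use the whole history and private randomness. The recommendation is

$$
k_t\in\arg\max_k\ \boldsymbol\mu_{t,k}^\top\boldsymbol\theta_t+b_t\big(z_t(\boldsymbol\theta_t),k\big),\tag{1}
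$$

with ties broken arbitrarily. The rule is *user-independent* if $S=1$.

**Relation to REN.** The case $S=1$ contains REN's relevance and uncertainty terms (the variant REN-1,3), for any $\lambda_u$ and any definition of $\boldsymbol\sigma_k$. REN's diversity term depends on the user's own history. It fits (1) when users fall into $S$ segments with a common history matrix, but not in general. Methods that perturb the vectors $\boldsymbol\mu_{t,k}$, such as Thompson sampling, are also outside (1).

### 3.2 A Random Bonus

Split the items into $S\le K$ nonempty groups of size at most $q=\lceil K/S\rceil$.

> **Algorithm 1: Random Bonus.** Input: $\tau>0$ and $\beta\ge0$. In each round $t$:
> 1. For each segment $s$, draw an item uniformly from group $s$ and draw $U$ uniformly from $(0,1)$. In row $s$ of $b_t$, give that item the bonus $\tau/U$ and all other items zero.
> 2. Let $z_t(\boldsymbol\theta)$ be the group containing a maximizer of $\boldsymbol\mu_{t,k}^\top\boldsymbol\theta+\beta\|\boldsymbol\theta\|_{\mathbf A_{t,k}^{-1}}$.
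> 3. Recommend by (1) and update the ridge estimate.

For $S=1$, step 2 is vacuous and the bonuses do not depend on the data.

## 4 Theoretical Analysis

**Assumption 1.** Users are i.i.d. from a distribution on the unit ball, $\|\mathbf x_k\|\le1$, and $r_t=\mathbf x_{k_t}^\top\boldsymbol\theta_t+\epsilon_t$ with independent $\epsilon_t\sim\mathcal N(0,1)$.

An *instance* consists of the item embeddings and the user distribution. Define

$$
\widehat B=\sum_{t=1}^T\Big(\max_k\mathbf x_k^\top\boldsymbol\theta_t-\mathbf x_{k_t}^\top\boldsymbol\theta_t\Big),\qquad B(T)=\mathbb E\,\widehat B .
$$

Assumption 1 holds throughout. All proofs are in the Appendix.

### 4.1 Regret Upper Bound

**Lemma 1.** Fix the history and the user $\boldsymbol\theta$ in a round of Algorithm 1. Suppose that numbers $w_k$ and an item $k^+$ of group $z_t(\boldsymbol\theta)$ satisfy

$$
|(\boldsymbol\mu_{t,k}-\mathbf x_k)^\top\boldsymbol\theta|\le w_k\ \text{ for all }k,\qquad
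\max_k\mathbf x_k^\top\boldsymbol\theta\le\boldsymbol\mu_{t,k^+}^\top\boldsymbol\theta+w_{k^+}.
$$

Then the expected regret of the round is at most $3\tau+\frac q{2\tau}\mathbb E\,w_{k_t}^2$.

**Lemma 2.** Let $\Lambda=1+d\ln(1+T)$. Under any rule,

$$
\sum_{t\le T}\|\boldsymbol\theta_t\|^2_{\mathbf A_{t,k_t}^{-1}}\le2K\Lambda,\qquad
\mathbb E\sum_{t\le T}\big((\boldsymbol\mu_{t,k_t}-\mathbf x_{k_t})^\top\boldsymbol\theta_t\big)^2\le2K\Lambda .
$$

**Theorem 1.** On every instance, Algorithm 1 satisfies the following.

(a) If $S=1$ and $\tau=K\sqrt{\Lambda/T}$, then $B(T)\le4K\sqrt{\Lambda T}$.

(b) If $S\le K$, $\beta=1+\sqrt{d\ln(1+T)+2\ln(KT)}$ and $\tau=\beta\sqrt{qK\Lambda/T}$, then

$$
B(T)\le4\beta\sqrt{qK\Lambda T}+2=\tilde O\big(dK\sqrt{T/S}\big).
$$

### 4.2 Regret Lower Bound

Fix $\eta\in(0,1)$ and put $\alpha=K^{\eta/2}$. We need a low-rank matrix with a zero in every large principal submatrix.

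**Lemma 3.** There is $C=O(1/\eta)$ such that the following holds for all large $K$. There are $m$ with $3m+2\le(\ln K)^C$ and vectors $\mathbf f_k,\mathbf v_k\in\mathbb R^m$, $k\in[K]$, with $\|\mathbf f_k\|=1$ and $\|\mathbf v_k\|\le K$, such that $W_{uk}=\mathbf f_u^\top\mathbf v_k$ satisfies:

1. $W$ is symmetric, $0\le W_{uk}\le1$ and $W_{kk}=1$;
2. every set of more than $\alpha$ indices contains $u\ne k$ with $W_{uk}=0$.

**The Instance.** Let $d_0=3m+2$ and $J=\lfloor d/d_0\rfloor$. Take $J$ disjoint blocks of coordinates, each a copy of $\mathbb R^m\oplus\mathbb R^{2m}\oplus\mathbb R^2$. Remaining coordinates are unused. Put

$$
\mathbf h_k=\big(\cos\tfrac{2\pi k}K,\ \sin\tfrac{2\pi k}K\big),\qquad \omega=\frac1{2K^5\sqrt d},
$$

and let $\Delta\in(0,\omega]$. In every block, item $k$ has coordinates

$$
\sqrt2\,\big((\Delta-K^2\omega)\,\mathbf v_k,\ \ K^2\omega\,\mathbf v_k\otimes\mathbf h_k,\ \ K^5\omega\,\mathbf h_k\big).
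$$

A *cell* is a pair $(j,k)$ of a block and an item, so there are $H=JK$ cells. Each cell has two kinds of users, all supported on block $j$.

- Its *niche user* is $\frac1{\sqrt2}(\mathbf f_k,\ \mathbf f_k\otimes\mathbf h_k,\ \mathbf 0)$.
- Its *loyal users* are $\frac1{\sqrt2}(\pm\mathbf y,\ \mathbf h_k)$. Here $\mathbf y$ runs over an orthonormal basis of $E_k$, the orthogonal complement of $(\mathbf v_k,\mathbf 0)$ in $\mathbb R^{3m}$.

With probability $\rho$ the arriving user is a uniformly random niche user. Otherwise it is a uniformly random loyal user.

Write $\bar{\mathbf v}_k=(\sqrt2\,\mathbf v_k,\mathbf 0,\mathbf 0)$ in the block under discussion. The loyal users of item $k$ reveal nothing about this direction. A round is a *mistake* if the user does not receive the item of their own cell. It is a *match* if a niche user does receive it.

**Lemma 4.** The instance satisfies Assumption 1 and has these properties.

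1. For the niche user of cell $(j,u)$, item $u$ has mean reward $\Delta$, and every item $k$ with $W_{uk}=0$ has mean reward $0$.
2. A mistake has regret at least $\Delta$ for a niche user and at least $\omega$ for a loyal user.
3. A mistake that gives item $k$ to user $\boldsymbol\theta$ has regret at least $\omega(\boldsymbol\theta^\top\bar{\mathbf v}_k)^2$.

Call cell $(j,k)$ *trapped* in round $t$ if $\boldsymbol\mu_{t,k}$ predicts at most $-2\Delta$ for its own niche user, and at least $-\Delta$ for the niche user of every cell $(j,u)$ with $W_{uk}=0$. Only a few trapped cells can be explored at once.

**Lemma 5.** Under any $S$-segment rule, the expected number of matches that occur in trapped cells is at most $\rho TS\alpha/K$.

It remains to show that many cells become trapped. Let $\Phi$ be the standard normal distribution function and $p_0=\frac34\Phi(-10)$. Set

$$
\beta_0^2=4d_0\ln T,\qquad \rho=\frac1{32d_0\beta_0^2},\qquad
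N=\Big\lceil\frac{16\rho TS\alpha}{p_0KH}\Big\rceil,\qquad \Delta=\frac1{\sqrt N}.\tag{2}
$$

We work in the range

$$
d\ge(\ln K)^C,\qquad T\ge(Kd)^{20},\qquad 1\le S\le K^{1-\eta}.\tag{3}
$$

For each cell, draw in advance the noise terms of its successive matches. This does not change the law of the process. Let $Z(n)$ be the sum of the first $n$ of them. The cell is *unlucky* if $Z(n)\le-8\sqrt N$ for all $N\le n<2N$.

**Lemma 6.** Assume (2) and (3), with $K$ large. Then $\Delta\le\omega$ and $8N\le\rho T/H$. Under any rule, the following both hold with probability at least $7/8$.

1. Every niche user arrives at least $\rho T/(2H)$ times.
2. If $\widehat B\le T\Delta$, then every unlucky cell is trapped in each round in which its number of earlier matches lies in $[N,2N)$.

An unlucky cell therefore needs $N$ matches while trapped before it can escape. By Lemma 5 there are too few such matches for most unlucky cells to do so.

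**Theorem 2.** For every $\eta\in(0,1)$ there are $C=O(1/\eta)$ and $K_0$ with the following property. If $K\ge K_0$ and (3) holds, there is an instance on which every $S$-segment rule, including one that knows the instance, has

$$
B(T)\ \ge\ K^{1-\eta}\sqrt{\frac{dT}{S\ln T}} .
$$

For $S=1$, Theorems 1(a) and 2 differ by a factor $O(K^\eta\ln T)$.

Now fix $\eta<1/3$ and take $d=\lceil(\ln K)^C\rceil$ and $T=(Kd)^{20}$. With $K$ segments, Theorem 1(b) gives regret $\tilde O(\sqrt{KT})$. By Theorem 2, any rule with this worst-case regret needs more than $K^{1-3\eta}$ segments.

### 4.3 Bonuses from Impression Counts

The bonus that REN implements does not reach the rate of Theorem 1(a), however it is tuned. Let $n_{t,k}$ be one plus the number of earlier impressions of item $k$.

**Proposition 1.** There is $c>0$ such that, for all large $T$ and every $\lambda_u>0$, the bonus $\lambda_u/\sqrt{n_{t,k}}$ in (1) has $B(T)\ge cT^{4/5}$ on some instance with $K=2$ and $d=1$.

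We do not claim that the exponent $4/5$ is tight.

## 5 Conclusion

With ridge-estimated embeddings, a shared uncertainty term can be improved to regret $\tilde O(K\sqrt{dT})$. For large $K$ in the range (3), it cannot be improved by more than a further $K^\eta$ and logarithmic factors. This does not contradict the regret theorem of Wang et al., which takes the decay of uncertainty as a hypothesis. Our lower bound is asymptotic, and its constants and thresholds are far from practical sizes. The best dependence on $K$ in fixed dimension remains open, as does the effect of a fully personalized diversity term.

## Appendix: Proofs in the Main Paper

We use the following result of Abbasi-Yadkori, Pál, and Szepesvári (2011, Theorems 1 and 2).

**Self-Normalized Bound.** Let $\mathbf a_t\in\mathbb R^n$ be determined before the standard Gaussian noise $\epsilon_t$ is drawn, and let $\mathbf V_t=\mathbf I+\sum_{s<t}\mathbf a_s\mathbf a_s^\top$. With probability at least $1-\delta$, for all $t$,

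$$
\Big\|\sum_{s<t}\epsilon_s\mathbf a_s\Big\|^2_{\mathbf V_t^{-1}}\le\ln\det\mathbf V_t+2\ln(1/\delta).\tag{4}
$$

If $\|\mathbf a_s\|\le1$ and $\|\mathbf x\|\le1$, then on the same event the ridge estimate $\boldsymbol\mu_t$ from observations $\mathbf x^\top\mathbf a_s+\epsilon_s$ satisfies, for all $t\le T$,

$$
\|\boldsymbol\mu_t-\mathbf x\|_{\mathbf V_t}\le1+\sqrt{n\ln(1+T)+2\ln(1/\delta)}.\tag{5}
$$

### A.1 Regret Upper Bound

**Proof of Lemma 1.** Let $g_k=\max_l\boldsymbol\mu_{t,l}^\top\boldsymbol\theta-\boldsymbol\mu_{t,k}^\top\boldsymbol\theta$, and let $p_k$ be the probability of recommending $k$.

Suppose item $l$ receives the bonus. It is recommended if $\tau/U>g_l$, which has probability $\min\{1,\tau/g_l\}$. Otherwise, almost surely, an item with $g_k=0$ is recommended. Hence

$$
\sum_kp_kg_k\le\tau,\qquad p_{k^+}\ge\frac{\tau}{q(\tau+g_{k^+})}.
$$

By hypothesis, the regret of item $k$ is at most $(w_{k^+}-g_{k^+})+g_k+w_k$. The AM–GM inequality gives $w_k\le\tau+w_k^2/(4\tau)$ and

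$$
w_{k^+}-g_{k^+}\le\tau+\frac{w_{k^+}^2}{4(\tau+g_{k^+})}\le\tau+\frac q{4\tau}p_{k^+}w_{k^+}^2 .
$$

Averaging over $k\sim p$ proves the claim. ∎

**Proof of Lemma 2.** Fix an item and consider the rounds in which it is recommended. Dropping its index, put

$$
s_t=\|\boldsymbol\theta_t\|^2_{\mathbf A_t^{-1}}\le1,\qquad e_t=(\boldsymbol\mu_t-\mathbf x)^\top\boldsymbol\theta_t,\qquad V_t=\|\boldsymbol\mu_t-\mathbf x\|^2_{\mathbf A_t}.
$$

By the matrix determinant lemma,

$$
\sum\frac{s_t}{1+s_t}\le\sum\ln(1+s_t)=\ln\det\mathbf A_{T+1}\le d\ln(1+T).
$$

In each such round, $\mathbf A_t(\boldsymbol\mu_t-\mathbf x)$ increases by $\epsilon_t\boldsymbol\theta_t$. The Sherman–Morrison formula then gives

$$
V_{t+1}-V_t=\frac{-e_t^2+2e_t\epsilon_t+s_t\epsilon_t^2}{1+s_t}.
$$

Since $V_1\le1$ and $V_{T+1}\ge0$, taking expectations gives $\mathbb E\sum e_t^2/(1+s_t)\le\Lambda$. Both claims follow by using $1+s_t\le2$ and summing over items. ∎

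**Proof of Theorem 1.** For (a), apply Lemma 1 with $w_k=|(\boldsymbol\mu_{t,k}-\mathbf x_k)^\top\boldsymbol\theta_t|$ and with $k^+$ an optimal item. Lemma 2 gives $B(T)\le3\tau T+K^2\Lambda/\tau$.

For (b), take $w_k=\beta\|\boldsymbol\theta_t\|_{\mathbf A_{t,k}^{-1}}$ and let $k^+$ be the maximizer in step 2. Lemma 1 applies whenever $\|\boldsymbol\mu_{t,k}-\mathbf x_k\|_{\mathbf A_{t,k}}\le\beta$ for all $k$. This event is determined before round $t$, and by (5) it fails with probability at most $1/T$. Any round has regret at most $2$. So Lemma 2 gives $B(T)\le3\tau T+qK\beta^2\Lambda/\tau+2$.

Substituting $\tau$ finishes both parts. ∎

### A.2 Regret Lower Bound

**Proof of Lemma 3.** Let $\nu=\lceil13/\eta\rceil+1$ and $p_1=\lceil\ln K/((\nu-1)\ln\nu)\rceil$. Choose a prime $p\in[p_1,2p_1]$ and put $n=\nu^2p$. Since

$$
\binom n{\nu p-1}\ge\nu^{\nu p-1}\ge\nu^{(\nu-1)p}\ge K,
$$

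there are distinct sets $F_1,\dots,F_K\subset[n]$ of size $\nu p-1$. Define

$$
\mathbf f_u=\Big(\frac{(\mathbf 1_{F_u},1)}{\sqrt{\nu p}}\Big)^{\otimes(2\nu-2)},\qquad
\mathbf v_k=\bigotimes_{i=1}^{\nu-1}\Big(\frac{\sqrt{\nu p}}{(\nu-i)p}\,(\mathbf 1_{F_k},\,1-ip)\Big)^{\otimes2}.
$$

Then $\|\mathbf f_u\|=1$. The dimension is $m=(n+1)^{2\nu-2}$, and $p=O(\ln K)$, so $C=2\nu$ suffices for large $K$. Also $\|\mathbf v_k\|=O_\nu(p^{\nu-1})$, which is at most $K$ for large $K$.

With $y=(|F_u\cap F_k|+1)/p\in(0,\nu]$, we have

$$
W_{uk}=\prod_{i=1}^{\nu-1}\Big(\frac{y-i}{\nu-i}\Big)^2 .
$$

This is symmetric and nonnegative, and it equals $1$ for $u=k$. If $y\in[j,j+1]$ for an integer $0\le j\le\nu-1$, then $\prod_i|y-i|\le j!\,(\nu-1-j)!\le(\nu-1)!$. Hence $W_{uk}\le1$.

Let $\mathcal U$ be a set of indices on which $W$ has no zero. For distinct $u,k\in\mathcal U$ we have $y<\nu$ and $y\notin\{1,\dots,\nu-1\}$, so $p$ does not divide $|F_u\cap F_k|+1$. Over $\mathbb F_p$, the polynomials

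$$
P_u(\mathbf z)=1-\Big(1+\sum_{i\in F_u}z_i\Big)^{p-1}
$$

therefore satisfy $P_u(\mathbf 1_{F_k})=\mathbb 1[u=k]$ for $u,k\in\mathcal U$. They are linearly independent as functions on $\{0,1\}^n$, and they lie in the span of the multilinear monomials of degree less than $p$. Thus, for large $K$,

$$
|\mathcal U|\le(en/p)^p\le\nu^{3p}\le\nu^6K^{6/(\nu-1)}\le K^{\eta/2}.\qquad∎
$$

**Proof of Lemma 4.** All users have norm one. In a block, the first $3m$ coordinates of an item have norm at most $2K^3\omega$. The block therefore has squared norm at most $4K^6\omega^2+2K^{10}\omega^2\le3/(4d)$, so $\|\mathbf x_k\|\le1$.

For $u\ne k$ we have $1-\mathbf h_u^\top\mathbf h_k\ge2\sin^2(\pi/K)\ge8/K^2$.

For the niche user of $(j,u)$, item $k$ has mean reward

$$
W_{uk}\big(\Delta-K^2\omega(1-\mathbf h_u^\top\mathbf h_k)\big).
$$

This proves part 1. For $k\ne u$ the reward is at most $-7\omega W_{uk}$, so the regret is at least $\Delta+7\omega W_{uk}$. Since $\boldsymbol\theta^\top\bar{\mathbf v}_k=W_{uk}\in[0,1]$, parts 2 and 3 hold for niche users.

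For a loyal user of $(j,u)$, the mean reward of item $k$ is within $\sqrt2K^3\omega$ of $K^5\omega\,\mathbf h_u^\top\mathbf h_k$. A mistake thus has regret at least $(8-2\sqrt2)K^3\omega\ge K^2\omega$. Since $|\boldsymbol\theta^\top\bar{\mathbf v}_k|\le K$, parts 2 and 3 hold for loyal users. ∎

**Proof of Lemma 5.** Condition on the history, $z_t$ and $b_t$. This determines which cells are trapped. Call a trapped cell *open* if its item is a maximizer in (1) for its niche user.

Suppose that $(j,u)$ and $(j,k)$ are open, that $W_{uk}=0$, and that their niche users lie in the same segment $s$. The two users' choices give

$$
b_t(s,u)-2\Delta\ge b_t(s,k)-\Delta,\qquad b_t(s,k)-2\Delta\ge b_t(s,u)-\Delta .
$$

Adding these gives $\Delta\le0$, a contradiction.

By Lemma 3, each block therefore has at most $\alpha$ open cells per segment. Each niche user arrives with probability $\rho/(JK)$. So round $t$ is a match in a trapped cell with probability at most $\rho S\alpha/K$. Sum over $t$. ∎

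**Proof of Lemma 6.**

*Step 1: parameter sizes.* We have $J\le d/d_0$, $d_0\le d$ and $Kd\le T^{1/20}$. Hence

$$
N\ge\frac{\rho T}{K^2J}\ge\frac{T^{9/10}}{128\ln T},\qquad \frac1\omega\le2T^{1/4},\qquad \beta_0^2\le4T^{1/20}\ln T .
$$

It follows that $\Delta=\tilde O(T^{-9/20})$ and $Q_0:=T\Delta/\omega=\tilde O(T^{4/5})$. In particular, $\beta_0^2(Q_0+K^2)=\tilde O(T^{17/20})=o(N)$. For large $K$ we therefore have

$$
\Delta\le\omega,\qquad Q_0\le N,\qquad 2\beta_0\sqrt{1+Q_0}+3K\beta_0\le\sqrt N.\tag{6}
$$

The ceiling in (2) at most doubles its argument, and $S\alpha/K\le K^{-\eta/2}$. Hence $8N\le\rho T/H$ for large $K$.

*Step 2: arrivals.* Let $t_0=\lfloor NH/(2\rho)\rfloor\le T$. In the first $t_0$ rounds, a given niche user has at most $N/2$ expected arrivals. A cell has at most $2d_0$ loyal users, so a given loyal user has at least $N/(8\rho d_0)=4\beta_0^2N$ expected arrivals. Chernoff bounds and a union bound show that the following all hold with probability $1-o(1)$:

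- every niche user arrives fewer than $N$ times by round $t_0$;
- every loyal user arrives at least $2\beta_0^2N$ times by round $t_0$;
- every niche user arrives at least $\rho T/(2H)$ times by round $T$.

The last statement is part 1.

*Step 3: noise.* Each user is supported on one block, so ridge regression splits into a separate regression for each cell. Fix a cell $(j,k)$. Let $\mathbf A_t$, $\boldsymbol\mu_t$ and $\mathbf x$ be the block-$j$ parts for item $k$, and let $\mathbf e_t=\boldsymbol\mu_t-\mathbf x$.

Let $\mathcal M_t$ be the set of mistakes before round $t$ that gave item $k$ to a user of block $j$. Put

$$
c_s=\boldsymbol\theta_s^\top\bar{\mathbf v}_k,\qquad Q_t=\sum_{s\in\mathcal M_t}c_s^2\le K^2T .
$$

Apply (5) in dimension $d_0$ and (4) in dimension one, each with $\delta=T^{-2}$. With probability at least $1-2H/T^2$, all cells and all $t\le T$ satisfy

$$
\|\mathbf e_t\|_{\mathbf A_t}\le\beta_0,\qquad \Big|\sum_{s\in\mathcal M_t}c_s\epsilon_s\Big|\le\beta_0\sqrt{1+Q_t}.\tag{7}
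$$

For large $K$, the events of Steps 2 and 3 hold together with probability at least $7/8$. Assume that they hold and that $\widehat B\le T\Delta$. By Lemma 4, $Q_t\le Q_0$, and there are at most $Q_0\le N$ mistakes on loyal users in total.

Fix an unlucky cell $(j,k)$ and a round $t$ before which it has had $n\in[N,2N)$ matches.

*Step 4: predictions for other niche users.* Since $n\ge N$, we have $t>t_0$. Each loyal user of the cell has therefore received item $k$ at least $2\beta_0^2N-N\ge\beta_0^2N$ times.

Let $\mathbf P$ be the orthogonal projection onto $E_k\oplus\{\mathbf 0\}$. In the sum of $\boldsymbol\theta\boldsymbol\theta^\top$ over the cell's loyal users, the cross terms cancel, and the sum dominates $\mathbf P$. Thus $\mathbf A_t\succeq\beta_0^2N\,\mathbf P$, and (7) gives $\|\mathbf P\mathbf e_t\|\le\Delta$.

If $W_{uk}=0$, the niche user of $(j,u)$ is a unit vector in $E_k\oplus\{\mathbf 0\}$, and item $k$ has mean reward $0$ for that user. The prediction is therefore at least $-\Delta$.

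*Step 5: prediction for the cell's own niche user.* Let $\boldsymbol\theta$ be this user and put $a=\boldsymbol\theta^\top\mathbf e_t$. The normal equations read

$$
\boldsymbol\mu_t=\sum_s\boldsymbol\theta_s(\epsilon_s-\boldsymbol\theta_s^\top\mathbf e_t),
$$

where $s$ runs over the earlier rounds that gave item $k$ to a user of block $j$. Take the inner product with $\bar{\mathbf v}_k$. The cell's matches have $c_s=1$ and its loyal users have $c_s=0$. Hence

$$
na-Z(n)=\sum_{s\in\mathcal M_t}c_s\epsilon_s-\sum_{s\in\mathcal M_t}c_s\boldsymbol\theta_s^\top\mathbf e_t-\bar{\mathbf v}_k^\top\boldsymbol\mu_t .
$$

We bound the three terms in absolute value.

- The first is at most $\beta_0\sqrt{1+Q_0}$, by (7).
- The second is at most $\sqrt{Q_t}\,\|\mathbf e_t\|_{\mathbf A_t}\le\beta_0\sqrt{Q_0}$, by Cauchy–Schwarz.
- The third is at most $\sqrt2K(1+\beta_0)\le3K\beta_0$.

By (6), $|na-Z(n)|\le\sqrt N$. Since the cell is unlucky,

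$$
a\le-\frac{7\sqrt N}{n}\le-3\Delta .
$$

The prediction $\Delta+a$ is at most $-2\Delta$. Together with Step 4, this shows that the cell is trapped. ∎

**Proof of Theorem 2.** Use the instance of Section 4.2 with parameters (2). It does not depend on the rule.

A cell is unlucky if $Z(N)\le-10\sqrt N$ and $Z(n)-Z(N)\le2\sqrt N$ for all $N\le n<2N$. By independence of increments and Kolmogorov's inequality, this has probability at least $p_0$. Different cells have independent noise sequences. So for large $K$, with probability at least $7/8$, at least $p_0H/2$ cells are unlucky.

By Lemma 5 and (2), the expected number of matches in trapped cells is at most $p_0NH/16$. By Markov's inequality, their number is at most $p_0NH/4$ with probability at least $3/4$.

With probability at least $1/2$, these two events and the event of Lemma 6 all hold. We claim that in this case

$$
\widehat B\ge p_0\rho T\Delta/16 .
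$$

This is immediate if $\widehat B>T\Delta$. Otherwise, by Lemma 6, each unlucky cell that reaches $2N$ matches has at least $N$ matches while trapped. At most $p_0H/4$ cells can do so, which leaves at least $p_0H/4$ cells with fewer than $2N$ matches. The niche user of each of these cells suffers at least

$$
\frac{\rho T}{2H}-2N\ge\frac{\rho T}{4H}
$$

mistakes, each with regret at least $\Delta$. This proves the claim.

Finally, $N\le32\rho TS\alpha/(p_0K^2J)$ and $J\ge d/(2d_0)$. So for absolute constants $c,c'>0$,

$$
B(T)\ge\frac{p_0\rho T}{32\sqrt N}\ge cK\sqrt{\frac{\rho JT}{S\alpha}}\ge c'\,\frac{K^{1-\eta/4}}{d_0^{3/2}}\sqrt{\frac{dT}{S\ln T}} .
$$

Since $d_0\le(\ln K)^C$, the stated bound follows for large $K$. ∎

### A.3 Bonuses from Impression Counts

**Proof of Proposition 1.**

*Case $\lambda_u\ge T^{3/10}$.* Let every user be $\theta=1$, and let $(x_1,x_2)=(T^{-1/5},0)$. By (5), for large $T$, with probability at least $1/2$ we have $|\mu_{t,k}-x_k|\le\lambda_u/(2\sqrt{n_{t,k}})$ for all $t\le T$ and both $k$. Also $x_1\le\lambda_u/\sqrt{n_{t,1}}$.

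On this event, item 1 scores at most $5\lambda_u/(2\sqrt{n_{t,1}})$ and item 2 scores at least $\lambda_u/(2\sqrt{n_{t,2}})$. Item 1 is thus recommended only when $n_{t,1}\le25n_{t,2}$. So item 2 is recommended at least $T/27$ times, each time with regret $T^{-1/5}$.

*Case $\lambda_u<T^{3/10}$.* Let $(x_1,x_2)=(1,1/2)$. A user is *active* ($\theta=1$) with probability $T^{-1/5}$, and otherwise has $\theta=0$. For large $T$, the following hold together with probability at least $1/3$:

- no active user arrives in the first $T^{1/5}$ rounds;
- at least $T^{4/5}/2$ active users arrive in total;
- any $11$ consecutive rounds contain at most $5$ active users.

Indeed, the first probability tends to $1/e$ and the other two tend to $1$.

An inactive user receives an item with the fewest impressions and leaves both estimates unchanged. Hence each excursion of $|n_{t,1}-n_{t,2}|$ from zero ends within $12$ rounds and has height at most $6$. For $t>T^{1/5}$ both counts are at least $t/3$, so the two bonuses differ by at most $3\lambda_u(t/3)^{-3/2}<16$.

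Draw in advance each item's rewards from active users, independently of the arrivals. With probability bounded below by an absolute constant, the first reward of item 1 is below $-32$ and all partial sums of the rewards of item 2 are nonnegative. The second event has positive probability because those sums form a Gaussian random walk with positive drift.

On these events $\mu_{t,2}\ge0$ always, and $\mu_{t,1}<-16$ once item 1 has served one active user. It then never serves another. Every other active user incurs regret $1/2$, so $B(T)=\Omega(T^{4/5})$. ∎
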